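\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\dfn}{\stackrel{\triangle}{=}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\EMD}{E_{\mathrm{MD}}(\theta)}

\begin{document}
\title{Short Proofs of Merhav's Theorems on\\ Optimal Correlators and Waveforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider correlation detection, in white Gaussian noise, of a waveform
that is accompanied by symmetric noise of its own, whose cumulant generating
function is finite near the origin. According to a theorem of Merhav, if the
waveform and the correlator are designed jointly, under power constraints, to
maximize the asymptotic Chernoff exponent of missed detection, then they may
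be taken proportional to each other, with at most two magnitudes each. We give
a short, self-contained proof of this theorem, including its formula for the
exponent and its two special cases. The proof consists of the Cauchy--Schwarz
inequality, one averaging identity, and two partial derivatives. It needs no
minimax theorem, no linear programming, and no assumption that an optimal
distribution exists. Nor does it need Merhav's characterization of the best
correlator for a given waveform, which we derive separately from one
tangent-line inequality. Finally, an example shows that two distinct non-zero
magnitudes may be necessary.
\end{abstract}

\section{Introduction}

The likelihood ratio test for a signal in non-Gaussian noise is often too
costly for a small sensor, whereas a correlator is cheap. Much of the
literature on suboptimal detectors concerns uncertainty in the model; see the
survey \cite{KP85}. A more recent line of work takes the model as known,
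insists on a correlator, and asks for its best weights. This question was
studied by Merhav for optical receivers in \cite{M20} and for general
signal-induced noise in \cite{M22}, and by Marciano and Merhav \cite{MM24} for
non-Gaussian background noise.

The model of \cite{M22} has the two hypotheses
\begin{align*}
\calH_0:&\quad Y_t=N_t, & t&=1,\ldots,n,\\
\calH_1:&\quad Y_t=s_t+Z_t+N_t, & t&=1,\ldots,n,
\end{align*}
where $\{N_t\}$ is white Gaussian noise, $\{s_t\}$ is a deterministic waveform,
and $\{Z_t\}$ is signal-induced noise. The detector decides for $\calH_1$ when
$\sum_t w_tY_t\ge\theta n$. The goal is the largest missed-detection (MD)
exponent, as given by the Chernoff bound, for a prescribed false-alarm (FA)
exponent. Theorem~1 of \cite{M22} identifies the best weights $\{w_t\}$ for a
given waveform and a given Chernoff parameter. Theorem~2, the main result,
concerns joint design under a constraint on the signal power. It says that the
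optimal waveform and correlator are proportional and need at most two
magnitudes, and it gives the optimal exponent.

The known arguments for Theorem~2 go through Theorem~1, which is proved in
\cite{M22} by exchanging a supremum over conditional densities with an infimum
over a Lagrange multiplier. An optimal pair must obey both the non-linear
relation of Theorem~1 and the linear relation forced by the Cauchy--Schwarz
inequality. Its weights therefore solve a certain scalar equation. The solution
set is then reduced to two magnitudes, a step that is stated in \cite{M22}
without proof. In \cite[Sec.~3.2]{MM24}, the same route is taken in the more
general model. There, the solution set is assumed finite, and it is reduced by
means of basic solutions of a linear program. The route presupposes an optimal
distribution, which does not exist even for binary $Z_t$.

Our aim is a simpler proof. The idea is to reverse the order: we pass to two
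magnitudes \emph{first}, for an arbitrary design, and optimize afterwards.
\begin{enumerate}
\item Absorbing the Chernoff parameter into the weights removes the signal and
both power constraints. What remains is a functional of one unconstrained
random variable.
\item An averaging identity shows that any such random variable can be
replaced, without loss, by one that takes only two of its magnitudes.
\item The scalar equation of \cite{M22} is then just the vanishing of the two
partial derivatives with respect to these magnitudes.
\end{enumerate}
Theorem~1, the minimax exchange, the multiplier, the linear program, and the
existence and finiteness assumptions all drop out.

Several ingredients come from earlier work. The Cauchy--Schwarz step and the
elementary bounds in the two special cases are those of \cite{M22}, and the
scale invariance behind item~1 is pointed out in Comments~1 and~2 there. The
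identity in item~2 is a form of the classical decomposition of a zero-mean
distribution into two-point zero-mean distributions, familiar from the
Skorokhod embedding; see \cite{P08}. Time-sharing between power levels is also
well known in detection theory; see, e.g., \cite{DGA13}. Our proof of
Theorem~1 is the textbook argument that first-order conditions suffice in a
convex program \cite{BV04}. No result of these references is used in the proofs.

Section~\ref{prelim} fixes the assumptions and the notation.
Section~\ref{given} proves Theorem~1. Section~\ref{joint}, which does not
depend on Section~\ref{given}, proves Theorem~2 and shows by example that its
number of levels cannot be reduced.

\section{Assumptions and Preliminaries}
\label{prelim}

The $N_t$ are independent zero-mean Gaussians of variance $\sigma_N^2>0$. The
$Z_t$ are independent of $\{N_t\}$, and they are independent copies of a
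symmetric random variable (RV) $Z$, not identically zero. We assume that the
cumulant generating function (CGF) $C(v)\dfn\ln\bE\{e^{vZ}\}$ is finite near
the origin. It is even, convex, positive for $v\ne0$, and lower semicontinuous
(by Fatou's lemma). It has a derivative $\dot C$ inside the interval where it
is finite.\footnote{If this interval contains an endpoint, $\dot C$ stands
there for any slope of a supporting line. This convention is needed already
for the function $g^{-1}$ of Section~\ref{given} to be defined everywhere. It
is vacuous when the interval is open, as in all the examples of \cite{M22}.}
The CGF of the total noise under $\calH_1$,
\[
K(v)\dfn C(v)+\frac{\sigma_N^2v^2}{2},
\]
is strictly convex, is at least $\sigma_N^2v^2/2$, and is $O(v^2)$ near the
origin.

We take $\theta\ge0$, since otherwise the FA probability is at least $1/2$.
The FA exponent of a correlator of power $P=\frac1n\sum_tw_t^2$ is
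$\theta^2/(2\sigma_N^2P)$. The FA requirement is therefore expressed as a
power constraint $P\le P_w$, for a given $P_w>0$.

The RVs that describe signals and weights have finite second moments, and we
write $\|X\|\dfn\sqrt{\bE\{X^2\}}$. For a pair $(W,S)$, define
\begin{equation}
\label{J}
J_\lambda(W,S)\dfn\lambda(\bE\{WS\}-\theta)-\bE\{K(\lambda W)\},
\qquad
\calE(W,S)\dfn\sup_{\lambda\ge0}J_\lambda(W,S).
\end{equation}
Vectors $(\bw,\bs)$ of length $n$ are identified with the RVs $(w_T,s_T)$,
where $T$ is uniform on $\{1,\ldots,n\}$. The Chernoff bound then reads
\[
P_{\mathrm{MD}}\le\exp\{-n\calE(\bw,\bs)\}\qquad\mbox{for every }n.
\]
The functional $\calE$ is the one optimized in both theorems of \cite{M22},
and it is what the term \emph{MD exponent} means throughout this paper. We
allow arbitrary joint distributions in (\ref{J}), so that vectors and their
limiting empirical distributions are treated together.

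\section{Optimum Correlator for a Given Signal}
\label{given}

Fix $\lambda>0$ and the distribution of $S$. For $\rho\ge0$, let
\[
g(w|\rho,\lambda)\dfn
\dot C(\lambda w)+\left(\frac{\rho}{\lambda}+\sigma_N^2\lambda\right)w
=\dot K(\lambda w)+\frac{\rho w}{\lambda}.
\]
For every $s$, the equation $g(w|\rho,\lambda)=s$ has exactly one solution,
$g^{-1}(s|\rho,\lambda)$. It is the maximizer of the strictly concave function
$\lambda sw-K(\lambda w)-\rho w^2/2$.

\begin{theorem}[{\cite[Theorem 1]{M22}}]
\label{thm1}
Under the assumptions of Section~\ref{prelim}, let
$W^*=g^{-1}(S|\rho,\lambda)$, where either $\rho\ge0$ and $\|W^*\|^2=P_w$, or
$\rho=0$ and $\|W^*\|^2<P_w$. Then $J_\lambda(W,S)\le J_\lambda(W^*,S)$ for
every $W$ jointly distributed with $S$ such that $\|W\|^2\le P_w$. Equality
holds only if $W=W^*$ almost surely.
\end{theorem}

In other words, the optimal conditional distribution of the weight given the
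signal is a point mass, and $w_t^*=g^{-1}(s_t|\rho,\lambda)$.

\medskip\noindent
{\em Proof of Theorem \ref{thm1}.}
By the definition of $W^*$, the tangent to $K$ at $\lambda W^*$ has slope
$S-\rho W^*/\lambda$. Since $K$ is strictly convex,
\[
K(\lambda W)\ge K(\lambda W^*)+(\lambda S-\rho W^*)(W-W^*),
\]
with equality only where $W=W^*$. The choice $W=0$ shows that
$\bE\{K(\lambda W^*)\}$ is finite. Taking expectations,
\[
J_\lambda(W^*,S)-J_\lambda(W,S)\ge\rho\,\bE\{W^*(W^*-W)\}
\ge\rho\|W^*\|\,(\|W^*\|-\|W\|)\ge0,
\]
because either $\rho=0$ or $\|W^*\|=\sqrt{P_w}\ge\|W\|$. $\Box$

\section{Joint Optimization of the Correlator and the Signal}
\label{joint}

Now let the signal be free as well, subject to a power limit $P_s>0$. Call
$(W,S)$ \emph{admissible} if $\|W\|^2\le P_w$ and $\|S\|^2\le P_s$, and put
\[
\EMD\dfn\sup_{(W,S)\ \mathrm{admissible}}\calE(W,S),
\qquad
\Delta\dfn\sqrt{P_s}-\frac{\theta}{\sqrt{P_w}}.
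\]
The supremum includes all admissible vectors of all lengths.

\medskip\noindent
{\bf Step 1: Removing the constraints.}
For an admissible pair and $\lambda\ge0$, set $V=\lambda W$. Then
$\bE\{VS\}\le\sqrt{P_s}\,\|V\|$ by the Cauchy--Schwarz inequality, and
$\lambda\ge\|V\|/\sqrt{P_w}$. Hence
\begin{equation}
\label{G}
J_\lambda(W,S)\le G(V)\dfn\Delta\|V\|-\bE\{K(V)\}.
\end{equation}
Conversely, for any $V$ with $\|V\|>0$, equality is achieved by
\begin{equation}
\label{design}
W=\sqrt{P_w}\,\frac{V}{\|V\|},\qquad
S=\sqrt{P_s}\,\frac{V}{\|V\|},\qquad
\lambda=\frac{\|V\|}{\sqrt{P_w}},
\end{equation}
and for $V=0$ it is achieved by $\lambda=0$. Thus $\EMD=\sup_VG(V)$, with no
constraint on $V$. If $\Delta\le0$, this supremum is zero and every admissible
pair is optimal. If $\Delta>0$, then $G$ is positive at small positive constants.

\medskip\noindent
{\bf Step 2: Two magnitudes suffice.}
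We claim that for every $V$ there is a $V'\ge0$ with at most two values and
$G(V')\ge G(V)$. As $G(V)=G(|V|)$, we may assume that $V$ is non-negative and
non-constant, and that $\bE\{K(V)\}<\infty$. Let
\[
x(v)\dfn v^2-\bE\{V^2\},\qquad y(v)\dfn K(v)-\bE\{K(V)\}.
\]
Let $A$ and $B$ be independent, distributed as $V$ given $x(V)\le0$ and as $V$
given $x(V)>0$, respectively. Since $(x(V),y(V))$ has mean zero, the mean
vectors of $(x(A),y(A))$ and $(x(B),y(B))$ are linearly dependent. Their
determinant vanishes, which, by independence, means that
\[
\bE\{x(B)y(A)-x(A)y(B)\}=0.
\]
So some realization $(a,b)$ of $(A,B)$ satisfies $x(b)y(a)-x(a)y(b)\le0$.
Let $V'$ take the values $a$ and $b$ with probabilities proportional to $x(b)$
and $-x(a)$. Then $\bE\{x(V')\}=0$ and $\bE\{y(V')\}\le0$. That is,
$\|V'\|=\|V\|$ and $\bE\{K(V')\}\le\bE\{K(V)\}$, which proves the claim.

\medskip\noindent
{\bf Step 3: Choosing the two magnitudes.}
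Let $\Delta>0$. By Steps 1 and 2, $\EMD$ is the supremum of
\begin{equation}
\label{two}
\Delta\sqrt{(1-\alpha)a^2+\alpha b^2}-(1-\alpha)K(a)-\alpha K(b)
\end{equation}
over $(a,b)\in\mathbb{R}^2$ and $0<\alpha<1$, where constants correspond to
$a=b$. For $n\ge2$, let $G_n$ be the maximum of (\ref{two}) with $\alpha$
restricted to $\{\frac1n,\ldots,\frac{n-1}{n}\}$. The maximum exists because
(\ref{two}) is upper semicontinuous in $(a,b)$ and tends to $-\infty$ as
$a^2+b^2\to\infty$. Since (\ref{two}) is continuous in $\alpha$ wherever it is
finite, $G_n\to\EMD$.

A maximizer describes a vector with $(1-\alpha)n$ entries $a$ and $\alpha n$
entries $b$. Its norm $r=\sqrt{(1-\alpha)a^2+\alpha b^2}$ is positive, because
$G_n>0$. Eq.~(\ref{design}) turns it into proportional admissible vectors
$\bw^*$ and $\bs^*$, with at most two magnitudes each and
$J_\lambda(\bw^*,\bs^*)=G_n$. At the maximizer, the derivatives of (\ref{two})
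in $a$ and in $b$ vanish,\footnote{At an endpoint of the domain of $C$, the
one-sided derivative gives (\ref{stat}) in the sense of footnote~1.} which gives
\begin{equation}
\label{stat}
\dot C(v)=\left(\frac{\Delta}{r}-\sigma_N^2\right)v,\qquad v\in\{a,b\}.
\end{equation}
The coefficient on the right is positive, since $v\dot C(v)\ge C(v)>0$ for
$v\ne0$. So, with $\zeta=\lambda(\Delta/r-\sigma_N^2)>0$, all entries of
$\bw^*$ lie in the set\footnote{In \cite{M22} the equation is written as
$\dot C(\lambda w)+\rho w/\lambda=\zeta w$, with $\rho\ge0$. A non-zero solution
requires $\zeta>\rho/\lambda$, so the extra term merely shifts $\zeta$ and does
not affect (\ref{Ctilde}).}
\[
\calS(\zeta)\dfn\{w:\ \dot C(\lambda w)=\zeta w\}.
\]

The formula of \cite{M22} for the exponent follows at once. It is stated in
terms of
\begin{equation}
\label{Ctilde}
\tilde C_\lambda(P)\dfn\inf\left\{(1-\alpha)C(\lambda\sqrt{p_0})
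+\alpha C(\lambda\sqrt{p_1})\right\},
\end{equation}
where the infimum is over $\zeta>0$, $\sqrt{p_0},\sqrt{p_1}\in\calS(\zeta)$ and
$\alpha\in[0,1]$ with $(1-\alpha)p_0+\alpha p_1=P$ (and
$\inf\emptyset=\infty$). It reads
\begin{equation}
\label{formula}
\EMD=\sup_{\lambda\ge0}\sup_{P\le P_w}
\left\{\lambda(\sqrt{P_sP}-\theta)-\tilde C_\lambda(P)
-\frac{\lambda^2\sigma_N^2P}{2}\right\}.
\end{equation}
Indeed, the right-hand side is the supremum of $J_\lambda(W,S)$ over $\lambda$
and those admissible pairs in which $|W|$ has at most two values, both in one
set $\calS(\zeta)$. It therefore lies between $G_n$ and $\EMD$ for every $n$.
For $\Delta\le0$, it lies between $0$ (take $\lambda=P=0$) and $\EMD=0$. This
completes the general case.

\medskip\noindent
{\em Comment 1.}
Suppose that $\Delta>0$ and that some admissible pair attains $\EMD$. Then
$\|W\|>0$, so $J_\lambda(W,S)$ tends to $-\infty$ as $\lambda\to\infty$. Being
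upper semicontinuous (by Fatou's lemma), it attains its maximum at some
$\lambda>0$. Equality must then hold in (\ref{G}), which forces
$S=\sqrt{P_s}\,W/\|W\|$. Moreover, Step~2 and (\ref{design}) give a pair with at
most two magnitudes that also attains $\EMD$. $\Box$

\medskip
Two special cases remain. The convexity or concavity of
$p\mapsto C(\lambda\sqrt p)$ does not depend on $\lambda>0$, so we state it for
$\lambda=1$. In both cases we write $r=\|V\|$.

\medskip\noindent
1.~Let $C(\sqrt{\cdot})$ be convex. Jensen's inequality gives
$G(V)\le\Delta r-K(r)$, with equality when $|V|$ is constant. By
(\ref{design}), weights of constant magnitude are optimal, whatever their signs.

\medskip\noindent
2.~Let $C(\sqrt{\cdot})$ be finite and concave on $[0,\infty)$. Then $C(v)/v^2$
is non-increasing in $|v|$, with a limit $\kappa/2\ge0$, and so
\[
G(V)\le\Delta r-\frac{(\sigma_N^2+\kappa)r^2}{2}.
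\]
The pulse $(r\sqrt n,0,\ldots,0)$ achieves this bound as $n\to\infty$, because
it has $\bE\{C(V)\}=C(r\sqrt n)/n\to\kappa r^2/2$. It is also best among the
vectors of length $n$ and norm $r>0$: their entries satisfy
$|v_t|\le r\sqrt n$, whence $C(v_t)\ge v_t^2\,C(r\sqrt n)/(nr^2)$ and
$\bE\{C(V)\}\ge C(r\sqrt n)/n$.

\medskip
The next theorem collects what has been proved. In (\ref{cvx}) and (\ref{ccv}),
the first expression is the one just obtained, and the second is the form given
in \cite{M22}. They agree because, for a fixed $r=\lambda\sqrt P$, the term
$-\lambda\theta$ is largest at $P=P_w$.

\begin{theorem}[{\cite[Theorem 2]{M22}}]
\label{thm2}
Under the assumptions of Section~\ref{prelim}, $\EMD$ is given by
(\ref{formula}). For every $n$ there are admissible vectors $\bw^*$ and
$\bs^*=\sqrt{P_s/P_w}\,\bw^*$ of length $n$, with $|w_t^*|$ and $|s_t^*|$ taking
at most two values each, such that $\calE(\bw^*,\bs^*)\to\EMD$ as $n\to\infty$.
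If $\EMD$ is positive and is attained, then every pair attaining it is
proportional, and one such pair has at most two magnitudes.
\begin{enumerate}
\item If $C(\sqrt{\cdot})$ is convex, then $\bw^*$ may be any vector in
$\{-\sqrt{P_w},+\sqrt{P_w}\}^n$. The pair $(\bw^*,\bs^*)$ attains $\EMD$ for
every $n$, and
\begin{align}
\EMD&=\max_{r\ge0}\{\Delta r-K(r)\}\nonumber\\
&=\sup_{\lambda\ge0}\sup_{P\le P_w}\left\{\lambda(\sqrt{P_sP}-\theta)
-C(\lambda\sqrt P)-\frac{\lambda^2\sigma_N^2P}{2}\right\}.\label{cvx}
\end{align}
\item If $C(\sqrt{\cdot})$ is finite and concave on $[0,\infty)$, then one may
take $\bw^*=(\sqrt{nP_w},0,\ldots,0)$. The pair $(\bw^*,\bs^*)$ is optimal among
the admissible vectors of length $n$. With
$\kappa=\lim_{v\to\infty}2C(v)/v^2$,
\begin{align}
\EMD&=\frac{(\max\{\Delta,0\})^2}{2(\sigma_N^2+\kappa)}\nonumber\\
&=\sup_{\lambda\ge0}\sup_{P\le P_w}\left\{\lambda(\sqrt{P_sP}-\theta)
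-\lim_{n\to\infty}\frac{C(\lambda\sqrt{Pn})}{n}
-\frac{\lambda^2\sigma_N^2P}{2}\right\}.\label{ccv}
\end{align}
\end{enumerate}
\end{theorem}

\noindent
{\em Comment 2.}
As in \cite{M22}, optimality is asymptotic, and the two magnitudes may depend
on $n$. This cannot be avoided. For binary $Z$ and $\Delta>0$, part~2 applies
with $\kappa=0$, whereas $G(V)<\Delta^2/(2\sigma_N^2)$ for every $V$, so no
fixed distribution is optimal. Nor can \emph{every} optimal pair be required to
have at most two magnitudes, since for Gaussian $Z$, $G(V)$ depends on $\|V\|$
alone. $\Box$

\medskip
Finally, one may ask whether one of the two magnitudes can always be taken to
be zero. When $C(\sqrt{\cdot})$ is neither convex nor concave, the answer can be
negative.

\medskip\noindent
{\em Example.}
Let $\phi$ be the zero-mean Gaussian density of variance $\beta$, and put
\[
R(v)\dfn\frac{1+(v^2-1)^2(v^2-4)^2}{17},\qquad
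f_Z\dfn R\!\left(\frac{\mathrm{d}}{\mathrm{d}z}\right)\phi .
\]
With $u=z/\beta$, we have $\phi^{(k)}(z)=H_k(u)\phi(z)$, where $H_0=1$ and
$H_{k+1}=-uH_k+H_k'/\beta$. Hence $f_Z/\phi$ is an even polynomial of degree
eight in $u$, whose coefficients tend to those of $R$ as $\beta\to\infty$. Since
$R(u)/(1+u^8)$ is bounded away from zero, $f_Z$ is positive for large $\beta$.
Fix such a $\beta$. Integration by parts gives
\[
\int_{-\infty}^{\infty} e^{vz}f_Z(z)\,\mathrm{d}z=R(v)e^{\beta v^2/2}.
\]
As $R(0)=1$, $f_Z$ is a symmetric probability density, and its CGF is finite
everywhere.

Let $\sigma^2=\sigma_N^2+\beta$, and choose $P_s$ so that $\Delta=3\sigma^2/2$.
Completing the square in (\ref{G}),
\[
G(V)=\frac{9\sigma^2}{8}+\ln17-\frac{\sigma^2}{2}\left(\|V\|-\frac32\right)^2
-\bE\left\{\ln\left[1+(V^2-1)^2(V^2-4)^2\right]\right\}.
\]
The two subtracted terms are non-negative. Both vanish exactly when $|V|$ takes
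the values $1$ and $2$ with probabilities $7/12$ and $5/12$. Designs with
$|V|\in\{0,b\}$ cannot even approach this optimum. For the last term to tend to
zero, $\Pr\{V=0\}$ must tend to zero and $b$ must approach the set $\{1,2\}$,
and then $\|V\|$ stays away from $3/2$. $\Box$

\medskip
Thus, for pure correlation detectors, the ternary signals of
\cite[Sec.~3.2, eq.~(39)]{MM24} are not always optimal, even in Gaussian
background noise. The argument there combines the existence of an optimal
distribution on at most three points with the existence of a symmetric optimal
distribution, but symmetrization may enlarge the support. In general, the two
non-zero magnitudes allowed by Theorem~\ref{thm2} are needed.

\end{document}
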